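\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{notation}[proposition]{Notation}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniqueness, Uniform Consistency and Central Limit Results for the Unsupervised Maximum Likelihood Estimator in the Admixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Admixture Model writes the allele probabilities of $N$ individuals at $M$ markers as mixtures of the allele frequencies of $K$ ancestral populations.

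For its maximum likelihood estimator (MLE), \citet{heinzel} gave a qualitative consistency theorem, and central limit theorems in which all but finitely many parameters are known. We treat the case in which no parameter is known. We first prove a finite-sample error bound without any assumption on the parameters. For interior parameters, and for boundary parameters with unadmixed individuals and fixed alleles, we then show that the MLE is uniformly consistent and unique up to the symmetries of the model, and we find its limit law. If every vanishing ancestry is revealed by fixed alleles, the MLE is asymptotically equivalent to the supervised MLEs as soon as $M=o(N^4)$ and $N=o(M^4)$. The condition $M=o(N^4)$ is sharp. Other vanishing ancestries can cause a bias of order $M^{-1/2}$, which we determine by a fixed point equation.
\end{abstract}

\section{Introduction}

Programs such as ADMIXTURE \citep{alexander} summarize genotype data by the ancestry proportions of $N$ individuals and the allele frequencies of $K$ ancestral populations at $M$ markers. Both are estimated by maximum likelihood. In the supervised setting, one of the two sets of parameters is known. In the semi-supervised setting of \citet{heinzel}, all but finitely many parameters are known. This paper concerns the unsupervised setting, in which none is known.

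The maximum likelihood estimator (MLE) is harder to study in this setting for three reasons. The number of parameters grows with the data \citep{neyman}. The likelihood is invariant under a group of linear maps, and only parameters on the boundary can remove this ambiguity \citep{waaij,hbp}. Finally, the log-likelihood is singular on that boundary.

Central limit theorems (CLTs) with known allele frequencies, or with a reference sample, are due to \citet{pfaff} and \citet{pr}. The recent test of \citet{dette} is also supervised. The closest work is \citet{heinzel}. Theorem~1 there states consistency of the unsupervised MLE for a set of parameters, without a rate. Theorem~2 is a semi-supervised CLT that assumes uniqueness of the MLE, and Theorem~3 is a supervised limit theorem on the boundary. For a spectral estimator, entrywise error bounds are given by \citet{chg}.

Related results exist for generalized factor models. \citet{clz} bound the average error of the joint MLE, and \citet{wang} and \citet{cx25,cx26} prove asymptotic normality. \citet{hg} obtain uniform expansions for gradient descent when the natural parameter has low rank. In these papers the likelihood is smooth, and the parameters are identified by normalizations or by zeros that are specified in advance. In the Admixture Model they are identified by active inequality constraints whose positions are unknown. The classical growth conditions for factor models are $M=o(N^2)$ and $N=o(M^2)$ \citep{bai}.

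We strengthen the consistency theorem of \citet{heinzel} to a finite-sample bound and, under explicit conditions, to consistency for every individual and every marker. Under the same conditions we prove uniqueness of the MLE and obtain unsupervised counterparts of both limit theorems. Two features are new. The Gaussian limit survives up to $M=o(N^4)$, and in general no further. On the boundary, the supervised limit can be wrong for the unsupervised MLE, and we compute the correction.

Some of our tools are classical. The finite-sample bound uses the Hellinger method of \citet{wong}, and projections on cones describe boundary limits as in \citet{andrews}. That an unpenalized MLE of mixture weights can find zeros exactly was shown by \citet{bing} for topic models with known or separately estimated topics. The exponent $4$ comes from a cancellation in the bias of the profile score, a quantity studied by \citet{mt}. It is related to the absence of first-order bias under the identity link \citep{cm}. \citet{cfw} found a similar cancellation for regression coefficients in Poisson factor models.

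Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} applies them to two examples. All proofs are in Section~\ref{sec:proofs}.

\section{Admixture Model}\label{sec:model}

As in \citet{heinzel}, the markers are bi-allelic. Let $K\ge2$, let $\mathbb S^K\subset\mathbb R^K$ be the probability simplex with vertices $e_1,\dots,e_K$, and let $\mathcal H=\{y\in\mathbb R^K:\sum_ky_k=0\}$. We write $|\cdot|$ for the Euclidean norm and $\one$ for the vector of ones.

\begin{definition}[Admixture Model]
The parameter space is $\Theta=(\mathbb S^K)^N\times([0,1]^K)^M$. For $(q,p)\in\Theta$, the vector $q_i=(q_{ik})_k$ is the ancestry of individual $i$, the vector $p_m=(p_{km})_k$ contains the allele frequencies at marker $m$, and $c_{im}=\ip{q_i}{p_m}$. The true parameter is $(q^0,p^0)$, and we observe independent $X_{im}\sim\mathrm{Bin}(2,c^0_{im})$. Up to a constant, the log-likelihood is
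\[
\ell(q,p)=\sum_{i,m}f_{im}(c_{im}),\qquad f_{im}(c)=X_{im}\log c+(2-X_{im})\log(1-c),
\]
with $0\log0=0$. An \emph{MLE} is any global maximizer $(\hat q,\hat p)$ of $\ell$ on $\Theta$. The \emph{supervised MLEs} $\check q$ and $\check p$ maximize $\ell(\cdot,p^0)$ and $\ell(q^0,\cdot)$, respectively.
\end{definition}

\begin{definition}[Versions and Label Switching]
Let $S$ be an invertible $K\times K$ matrix with $S\one=\one$. We call $((S^{-\top}q_i)_i,(Sp_m)_m)$ a \emph{version} of $(q,p)$. If $S$ is a permutation matrix, we speak of \emph{label switching}.
\end{definition}

A version has the same $c_{im}$ and hence the same likelihood. Its ancestries sum to one, but it need not lie in $\Theta$.

\section{Main Results}\label{sec:main}

For an array $u=(u_1,\dots,u_n)$ of vectors, put $\|u\|_2^2=n^{-1}\sum_j|u_j|^2$ and $\|u\|_\infty=\max_j|u_j|$. Let
\[
L=\log(N+M),\qquad r=\sqrt{L/N}+\sqrt{L/M}.
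\]
In asymptotic statements, $K$ and a number $\delta>0$ are fixed, $r\to0$, and the true parameter may depend on $(N,M)$. We abbreviate ``with probability tending to one'' by w.h.p. The positive constants $C$ and $\kappa$, and those hidden in $O(\cdot)$, depend only on $(K,\delta)$ and may change from line to line.

We begin with consistency. Part (b) below uses the rank condition
\begin{equation}\tag{R}\label{R}
\frac1M\sum_m\ip y{p^0_m}^2\ge\delta|y|^2\quad(y\in\mathcal H),\qquad
\frac1N\sum_i\ip{q^0_i}z^2\ge\delta|z|^2\quad(z\in\mathbb R^K).
\end{equation}
Let $d_H^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$, and recall that $d_H^2(a,b)\ge(a-b)^2$.

\begin{theorem}[Finite-sample consistency]\label{th:cons}
\textup{(a)} For all $N,M,K$, all $(q^0,p^0)\in\Theta$ and all $t>0$, with probability at least $1-e^{-t}$ every MLE satisfies
\[
\frac1{NM}\sum_{i,m}d_H^2(\hat c_{im},c^0_{im})\le2K\Big(\frac1N+\frac1M\Big)\log\big(7K\min(N,M)\big)+\frac t{NM}.
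\]
\textup{(b)} Under \eqref{R}, w.h.p.\ every MLE has a version $(q,p)$, given by a matrix with $\|S\|+\|S^{-1}\|\le C$, such that $\|q-q^0\|_2+\|p-p^0\|_2\le Cr$.
\end{theorem}

In particular, the average of $|\hat c_{im}-c^0_{im}|$, on which Theorem~1 of \citet{heinzel} is based, vanishes at an explicit rate whenever $\min(N,M)\to\infty$. For statements about single individuals and markers we need one of two assumptions. The first describes the parameter range of Theorem~2 in that paper.

\begin{assumption}[Interior case, (I)]
Condition \eqref{R} holds, and $q^0_{ik}\ge\delta$ and $p^0_{km}\in[\delta,1-\delta]$ for all $i,k,m$.
\end{assumption}

\begin{assumption}[Boundary case, (B)]\leavevmode
\begin{itemize}
\item[(B1)] $q^0_{ik}\in\{0\}\cup[\delta,1]$ and $p^0_{km}\in\{0,1\}\cup[\delta,1-\delta]$ for all $i,k,m$.
\item[(B2)] For each $k$, the set $I_k=\{i:q^0_i=e_k\}$ has at least $\delta N$ elements.
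\item[(B3)] For each $k$, the set $F_k=\{m:p^0_{km}\in\{0,1\}\}$ satisfies $\sum_{m\in F_k}\ip y{p^0_m}^2\ge\delta M|y|^2$ for all $y\in\mathcal H$.
\item[(B4)] If $q^0_{il}=0$, the number of markers with $c^0_{im}\in\{0,1\}$ and $p^0_{lm}\ne c^0_{im}$ is either at least $\delta M$ or zero. We call $(i,l)$ a \emph{hard zero} in the first case and a \emph{soft zero} in the second.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:hard}
Conditions (B2) and (B3) imply \eqref{R}. A zero is hard if population $l$ carries many alleles that individual $i$ cannot carry. Taking $y=e_l-e_k$ in (B3) shows that all zeros of unadmixed individuals are hard. So there are no soft zeros if $K=2$. There are also none if every population has a private allele at $\delta M$ markers. The MLE does not use knowledge of $\delta$, $I_k$, $F_k$ or the zeros.
\end{remark}

\begin{theorem}[Uniqueness and uniform consistency]\label{th:unique}
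Assume \textup{(I)} or \textup{(B)}. Then the following hold w.h.p.
\begin{itemize}
\item[(a)] Under \textup{(I)}, all MLEs are versions of each other. Under \textup{(B)}, the MLE is unique up to label switching.
\item[(b)] One MLE, which we call the aligned MLE, satisfies
\[
\|\hat q-q^0\|_\infty\le C\big(\sqrt{L/M}+N^{-2}\big),\qquad\|\hat p-p^0\|_\infty\le Cr.
\]
\item[(c)] The aligned MLE has $\hat q_{il}=0$ at every hard zero, and $\hat p_{km}=p^0_{km}$ whenever $p^0_{km}\in\{0,1\}$.
\end{itemize}
\end{theorem}

Under (B), aligning only means matching the labels. Under (I), the aligned MLE is the one with $\sum_i(\hat q_i-\check q_i)(q_i^0)^\top=0$. This fixes the $K(K-1)$ free entries of $S$, about which the data carry no information. In the remaining statements, $(\hat q,\hat p)$ is the aligned MLE.

\begin{notation}
Define
\begin{align*}
U_i&=\{y\in\mathcal H:y_l=0\text{ for all hard zeros }(i,l)\},\\
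\Lambda_i&=\{y\in U_i:y_l\ge0\text{ for all soft zeros }(i,l)\},\\
V_m&=\{z\in\mathbb R^K:z_k=0\text{ whenever }p^0_{km}\in\{0,1\}\}.
\end{align*}
The pair $(i,m)$ is \emph{regular} if $0<c^0_{im}<1$ and \emph{degenerate} otherwise. For regular pairs put
\[
\xi_{im}=\frac{X_{im}-2c^0_{im}}{c^0_{im}(1-c^0_{im})},\qquad w_{im}=\E\xi_{im}^2=\frac2{c^0_{im}(1-c^0_{im})},
\]
and for degenerate pairs put $\xi_{im}=w_{im}=0$. The Fisher informations $\Gamma_i$ on $U_i$ and $J_m$ on $V_m$ are the symmetric operators with
\[
\ip{\Gamma_iy}y=\frac1M\sum_mw_{im}\ip y{p^0_m}^2,\qquad\ip{J_mz}z=\frac1N\sum_iw_{im}\ip{q^0_i}z^2.
\]
They are invertible (Section~\ref{sec:uniq}), and we extend the inverses by zero on $U_i^\perp$ and $V_m^\perp$. Put
\[
Z_i=\Gamma_i^{-1}\frac1{\sqrt M}\sum_m\xi_{im}p^0_m,\qquad W_m=J_m^{-1}\frac1{\sqrt N}\sum_i\xi_{im}q^0_i.
\]
Let $\Pi_i:U_i\to\Lambda_i$ be the nearest-point projection in the norm given by $\Gamma_i$.

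Weak convergence always refers to the joint law over $i\le N_C$ and $m\le M_C$, with $N_C,M_C$ fixed. For these indices we then suppose that $U_i,\Lambda_i,V_m$ do not depend on $(N,M)$ and that $\Gamma_i\to\bar\Gamma_i$ and $J_m\to\bar J_m$. This always holds along subsequences. We let $\bar Z_i\sim\mathcal N(0,\bar\Gamma_i^{-1})$ and $\bar W_m\sim\mathcal N(0,\bar J_m^{-1})$ be mutually independent, and write $\bar\Pi_i$ for the projection given by $\bar\Gamma_i$.
\end{notation}

\begin{theorem}[Central Limit Theorem without soft zeros]\label{th:clt}
Assume \textup{(I)}, or assume \textup{(B)} and that there are no soft zeros. Then w.h.p.
\begin{equation}\label{eq:oracle}
\|\hat q-\check q\|_\infty+\|\hat p-\check p\|_\infty\le C\Big(\frac L{\sqrt{NM}}+\frac1{N^2}+\frac1{M^2}\Big).
\end{equation}
If $M=o(N^4)$ and $N=o(M^4)$, then
\[
\big(\sqrt M(\hat q_i-q^0_i),\ \sqrt N(\hat p_m-p^0_m)\big)_{i,m}\Longrightarrow(\bar Z_i,\bar W_m)_{i,m}.
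\]
\end{theorem}

Under (I), this is the limit in Theorem~2 of \citet{heinzel}, now with all parameters estimated. Since $\hat c_{im}$ does not depend on the alignment, the right side of \eqref{eq:oracle} also bounds $\max_{i,m}|\hat c_{im}-\ip{\check q_i}{\check p_m}|$ for every MLE.

At a soft zero, the error of $\hat q_{il}$ has only one sign, so these errors do not average out over the individuals. They shift the estimated allele frequencies, which in turn shift the ancestries. The following system for deterministic $\alpha_i,\mu_i\in U_i$ and $\beta_m\in V_m$ describes this feedback:
\begin{equation}\label{eq:fix}
\begin{gathered}
\alpha_i=\E\,\Pi_i(Z_i+\mu_i),\\
\beta_m=-J_m^{-1}\frac1N\sum_iw_{im}\ip{\alpha_i}{p^0_m}q^0_i,\qquad
\mu_i=-\Gamma_i^{-1}\frac1M\sum_mw_{im}\ip{q^0_i}{\beta_m}p^0_m.
\end{gathered}
\end{equation}

\begin{theorem}[Central Limit Theorem with soft zeros]\label{th:soft}
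Assume \textup{(B)}, and let $\sigma$ be the fraction of individuals that have a soft zero. Then \eqref{eq:fix} has a unique solution, and $\|\mu\|_\infty+\|\beta\|_\infty\le C\sqrt\sigma$. W.h.p.,
\[
\max_i\Big|\hat q_i-q^0_i-\frac{\Pi_i(Z_i+\mu_i)}{\sqrt M}\Big|+\max_m\Big|\hat p_m-\check p_m-\frac{\beta_m}{\sqrt M}\Big|\le C\Big(\frac L{\sqrt{NM}}+\frac LM+\frac1{N^2}\Big).
\]
If $M=o(N^4)$, $NL^2=o(M^2)$ and $\mu_i\to\bar\mu_i$ for $i\le N_C$, then
\[
\big(\sqrt M(\hat q_i-q^0_i),\ \sqrt N(\hat p_m-p^0_m)-\sqrt{N/M}\,\beta_m\big)_{i,m}\Longrightarrow\big(\bar\Pi_i(\bar Z_i+\bar\mu_i),\bar W_m\big)_{i,m}.
\]
\end{theorem}

If $\sigma\to0$, the ancestries have the projected Gaussian limit $\bar\Pi_i(\bar Z_i)$, as in the supervised Theorem~3 of \citet{heinzel}. Proposition~\ref{prop:bias} shows that in general they do not.

\section{Application to Two Examples}\label{sec:examples}

Both examples satisfy (B). The first has no soft zeros. It shows that the term $N^{-2}$ in \eqref{eq:oracle} and the condition $M=o(N^4)$ cannot be improved.

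\begin{proposition}\label{prop:sharp}
Let $K=2$. Let the ancestries be $e_1$, $e_2$ and $(\frac12,\frac12)$ for one third of the individuals each, and let the allele frequencies be $(0,1)$ and $(0,\frac12)$ for one half of the markers each. If $\liminf M/N^4>0$, then for an admixed individual $i$,
\[
\liminf\mathbb P\big(|\hat q_i-\check q_i|\ge\kappa N^{-2}\big)>0.
\]
Hence $\sqrt M(\hat q_i-\check q_i)$ does not tend to zero in probability, and $\sqrt M(\hat q_i-q^0_i)$ is not tight if $M/N^4\to\infty$.
\end{proposition}

The second example shows that both shifts in Theorem~\ref{th:soft} occur. Let $\zeta\sim\mathcal N(0,\frac12)$, and let $t^*\approx0.299$ be the unique solution of $t=\E(\zeta+t/9)^+$.

\begin{proposition}\label{prop:bias}
Let $K=3$. Let the ancestries be $e_1,e_2,e_3$ and $(\frac12,\frac12,0)$ for one quarter of the individuals each, and let the allele frequencies be $(1,0,0)$, $(0,1,0)$ and $(\frac12,\frac12,0)$ for one third of the markers each. If $N/M\to\tau\in(0,\infty)$, then for an admixed individual $i$ and a marker $m$ of the third type,
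\[
\sqrt M\,\hat q_{i3}\Longrightarrow(\zeta+t^*/9)^+,\qquad\sqrt N\big(\hat p_{1m}-\tfrac12\big)\Longrightarrow\mathcal N\big(\sqrt\tau\,t^*/6,\ 5/12\big).
\]
\end{proposition}

The corresponding supervised limits are $\zeta^+$ and $\mathcal N(0,5/12)$. Confidence intervals based on them therefore have the wrong asymptotic level.

\section{Proofs of the Main Results}\label{sec:proofs}

We first show that every MLE has a version that is uniformly close to the truth. Near the truth, we prove that an approximate solution of the likelihood equations is close to the MLE. The limit theorems then follow by constructing approximate solutions.

\subsection{Consistency of the MLE}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
(a) Put $n=\min(N,M)$, $G=32(K+1)n^2$ and $\epsilon=(K+1)/G$, so that $\sqrt{2\epsilon}=1/(4n)$. At most $(G+1)^{K(N+M)}$ points of $\Theta$ have all coordinates in $G^{-1}\mathbb Z$. Rounding the $p_{km}$ and the partial sums of each $q_i$ assigns to every point of $\Theta$ a grid point with $|c_{im}-c'_{im}|\le\epsilon$ for all $i,m$. Let $\Delta(c)=\sum_{i,m}d_H^2(c_{im},c^0_{im})$. Since $d_H^2(a,b)=2-2\sqrt{ab}-2\sqrt{(1-a)(1-b)}$, we have $|\Delta(c)-\Delta(c')|\le NM/(2n)$.

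For a grid point put
\[
R(c')=e^{-\ell(q^0,p^0)}\prod_{i,m}(c'_{im}+\epsilon)^{X_{im}}(1-c'_{im}+\epsilon)^{2-X_{im}}.
\]
Then
\begin{align*}
\E\sqrt{R(c')}&=\prod_{i,m}\Big(\sqrt{c^0_{im}(c'_{im}+\epsilon)}+\sqrt{(1-c^0_{im})(1-c'_{im}+\epsilon)}\Big)^2\\
&\le\prod_{i,m}\Big(1-\tfrac12d_H^2(c'_{im},c^0_{im})+\sqrt{2\epsilon}\Big)^2\le\exp\Big(-\Delta(c')+\frac{NM}{2n}\Big).
\end{align*}
The grid point assigned to an MLE has $R(c')\ge1$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every MLE satisfies
\[
\Delta(\hat c)\le K(N+M)\log(G+1)+NM/n+t.
\]
The claim follows from $NM/n\le K(N+M)/2$ and $\sqrt e\,(G+1)\le(7Kn)^2$.

(b) Let $Q,\hat Q$ be the $N\times K$ matrices with rows $q^0_i,\hat q_i$. Let $P,\hat P$ be the $K\times2M$ matrices with columns $p^0_m$, respectively $\hat p_m$, followed by $M$ columns $\one$. By (a) with $t=L$, w.h.p.\ $D=\hat Q\hat P-QP$ satisfies $\|D\|_F\le Cr\sqrt{NM}$.

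Write $s_K$ for the $K$th singular value. By \eqref{R}, $s_K(Q)\ge\sqrt{\delta N}$. For $y=y_0+a\one/K$ with $y_0\in\mathcal H$, we have $|P^\top y|^2=\sum_m\ip y{p^0_m}^2+Ma^2$, which is at least $\max(Ma^2,\delta M|y_0|^2/2)$. Hence $s_K(P)\ge\kappa\sqrt M$.

Put $Q^+=(Q^\top Q)^{-1}Q^\top$ and $S=Q^+\hat Q$. Then $\|S\|\le C$, and $S\one=\one$ because $\hat Q\one=Q\one$. Moreover $\|S\hat P-P\|_F=\|Q^+D\|_F\le Cr\sqrt M$, so $s_K(S\hat P)\ge\kappa\sqrt M$. As $\|\hat P\|\le C\sqrt M$, this gives $\|S^{-1}\|\le C$. Finally,
\[
(\hat QS^{-1}-Q)S\hat P=D+Q(P-S\hat P)
\]
shows that $\|\hat QS^{-1}-Q\|_F\le Cr\sqrt N$.
\end{proof}

From now on, (I) or (B) holds. We collect some elementary facts. For a regular pair, $c^0_{im}\in[\delta^2,1-\delta^2]$ and $f'_{im}(c^0_{im})=\xi_{im}$. For a degenerate pair, almost surely $f_{im}(c)=2\log(1-c)$ if $c^0_{im}=0$, and $f_{im}(c)=2\log c$ if $c^0_{im}=1$. In all cases, $f_{im}$ and its first three derivatives are bounded by $C$ on $|c-c^0_{im}|\le\delta^2/2$. This range contains $c_{im}$ whenever $|q_i-q^0_i|$ and $|p_m-p^0_m|$ are at most $\rho_0=\delta^2/(8\sqrt K)$. Also, $f''_{im}\le-2$ on the part of $[0,1]$ where $f_{im}$ is finite, and so
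\begin{equation}\label{eq:quad}
f_{im}(c)-f_{im}(c^0_{im})\le\xi_{im}(c-c^0_{im})-(c-c^0_{im})^2,\qquad c\in[0,1].
\end{equation}
For degenerate pairs we have dropped a nonpositive linear term.

We say that a random vector $Y$ of bounded dimension has \emph{scale} $s$ if $\mathbb P(|Y|>t)\le2\exp(-t^2/(Cs^2))$ for all $t>0$. If $Y_1,\dots,Y_n$ are independent and have scale $s$, then $n^{-1}\sum_j(Y_j-\E Y_j)$ has scale $s/\sqrt n$ \citep[Section~2.6]{vershynin}. The maximum of $N+M$ variables of scale $s$ is $O(s\sqrt L)$ w.h.p. An $N\times M$ matrix with independent, centered entries bounded by $C$ has operator norm $O(\sqrt N+\sqrt M)$ w.h.p.\ \citep[Theorem~4.4.5]{vershynin}. Thus, w.h.p.,
\begin{equation}\label{eq:noise}
\max_i\Big|\frac1M\sum_m\xi_{im}p^0_m\Big|+\max_m\Big|\frac1N\sum_i\xi_{im}q^0_i\Big|+\frac{\|(\xi_{im})\|}{\sqrt{NM}}\le Cr.
\end{equation}

\begin{lemma}\label{lem:local}
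Fix $\rho\in(0,\rho_0]$. W.h.p., every MLE has a version $(q^0+u,p^0+v)\in\Theta$ with $\|u\|_2+\|v\|_2\le Cr$ and $\|u\|_\infty,\|v\|_\infty\le\rho$. Under \textup{(B)}, it is obtained by label switching.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $(\hat q,\hat p)$ be any MLE and let $S$ be as in Theorem~\ref{th:cons}(b). We show that under (B) it can be replaced by a permutation matrix. Fix $k$, let $\bar q\in\mathbb S^K$ be the mean of $\hat q_i$ over $I_k$, and choose $l$ with $\bar q_l\ge1/K$. For $m\in F_k$, the numbers $\hat p_{jm}-p^0_{km}$, $j\le K$, are all nonnegative or all nonpositive. Hence $|\hat p_{lm}-p^0_{km}|\le K|\ip{\bar q}{\hat p_m}-p^0_{km}|$. By Jensen's inequality,
\[
\sum_{m\in F_k}(\hat p_{lm}-p^0_{km})^2\le\frac{K^2}{\delta N}\sum_{i,m}(\hat c_{im}-c^0_{im})^2\le CMr^2.
\]
Since $\|\hat p-S^{-1}p^0\|_2\le Cr$, the vector $y=S^{-\top}e_l-e_k\in\mathcal H$ satisfies $\sum_{m\in F_k}\ip y{p^0_m}^2\le CMr^2$. So $|y|\le Cr$ by (B3). Thus each $e_k$ is within $Cr$ of a row of $S^{-1}$, and for small $r$ these rows are distinct. Therefore $S$ is within $Cr$ of a permutation matrix, which we use instead of $S$.

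\emph{Step 2.} In both cases we now have a version $(q,p)=(q^0+u,p^0+v)$ with $\|u\|_2+\|v\|_2\le Cr$ and $\|u\|_\infty+\|v\|_\infty\le C$. Let $\mathcal I=\{i:|u_i|>\rho\}$ and $\mathcal J=\{m:|v_m|>\rho\}$. Define $(q',p')$ by resetting $q_i$ for $i\in\mathcal I$ and $p_m$ for $m\in\mathcal J$ to their true values. Then $(q',p')\in\Theta$. Under (B) this holds because $(q,p)\in\Theta$, and under (I) because $\rho<\delta$. By \eqref{eq:quad}, $f_{im}(c'_{im})-f_{im}(c_{im})$ is at least
\[
G_{im}=f_{im}(c'_{im})-f_{im}(c^0_{im})-\xi_{im}(c_{im}-c^0_{im})+(c_{im}-c^0_{im})^2,
\]
and $|G_{im}|\le C$. For $i\in\mathcal I$ we have $c'_{im}-c^0_{im}=O(|v_m|)$ and $c_{im}-c^0_{im}=\ip{u_i}{p^0_m}+O(|v_m|)$. So \eqref{R} and \eqref{eq:noise} give $M^{-1}\sum_mG_{im}\ge\delta\rho^2-Cr$. In the same way, $N^{-1}\sum_iG_{im}\ge\delta\rho^2-Cr$ for $m\in\mathcal J$. Pairs with $i\notin\mathcal I$ and $m\notin\mathcal J$ are unchanged. Correcting for the pairs counted twice, we get
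\[
0\ge\ell(q',p')-\ell(q,p)\ge(M|\mathcal I|+N|\mathcal J|)(\delta\rho^2-Cr)-C|\mathcal I||\mathcal J|.
\]
As $|\mathcal I|\le CNr^2/\rho^2$ and $r\to0$, both sets must be empty.
\end{proof}

\subsection{Uniqueness of the MLE}\label{sec:uniq}

\begin{lemma}\label{lem:zeros}
Assume \textup{(B)} and let $\rho$ be a small enough constant. W.h.p., at all $(q^0+u,p^0+v)$ with $\|u\|_\infty,\|v\|_\infty\le\rho$:
\begin{itemize}
\item[(i)] $\partial\ell/\partial q_{il}<\partial\ell/\partial q_{ik}$ if $(i,l)$ is a hard zero and $q^0_{ik}>0$;
\item[(ii)] $\partial\ell/\partial p_{km}$ is negative if $p^0_{km}=0$ and positive if $p^0_{km}=1$.
\end{itemize}
\end{lemma}

\begin{proof}
At the true parameter, the difference of the derivatives in (i), divided by $M$, is $M^{-1}\sum_mf'_{im}(c^0_{im})(p^0_{lm}-p^0_{km})$. The regular pairs contribute $O(r)$ by \eqref{eq:noise}. A degenerate pair has $p^0_{km}=c^0_{im}$, so its summand is $-2|p^0_{lm}-c^0_{im}|$. By (B1) and (B4), the total is at most $Cr-2\delta^2$.

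If $p^0_{km}=0$, every degenerate pair $(i,m)$ with $q^0_{ik}>0$ has $c^0_{im}=0$, and this includes all $i\in I_k$. Hence $N^{-1}\partial\ell/\partial p_{km}\le Cr-2\delta$ at the true parameter. The case $p^0_{km}=1$ is symmetric. Passing to $(q^0+u,p^0+v)$ changes these normalized derivatives by $O(\rho)$.
\end{proof}

Let $(i,m)$ be degenerate, $y\in U_i$ and $z\in V_m$. If $q^0_{il}>0$ or $y_l\ne0$, then $(i,l)$ is not a hard zero, so $p^0_{lm}=c^0_{im}$ and $z_l=0$. Therefore
\begin{equation}\label{eq:deg}
\ip y{p^0_m}=\ip{q^0_i}z=\ip yz=0.
\end{equation}
Together with \eqref{R}, this shows that the eigenvalues of $\Gamma_i$ and $J_m$ lie in $[8\delta,C]$. It also shows that degenerate pairs contribute nothing to $\ell(q^0+u,p^0+v)$ if all $u_i\in U_i$ and all $v_m\in V_m$. Let $\mathcal D$ be the convex set of such $\theta=(u,v)$ with $\|u\|_\infty,\|v\|_\infty\le\rho$. A point of $\mathcal D$ gives a parameter in $\Theta$ exactly if $u_i\in\Lambda_i$ for all $i$.

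The normalized gradients of $\ell$ on $\mathcal D$ are
\begin{align*}
g_i(u,v)&=\mathrm{pr}_{U_i}\frac1M\sum_mf'_{im}(c_{im})(p^0_m+v_m),\\
h_m(u,v)&=\mathrm{pr}_{V_m}\frac1N\sum_if'_{im}(c_{im})(q^0_i+u_i).
\end{align*}
Here $\mathrm{pr}$ denotes orthogonal projection, $c_{im}=\ip{q^0_i+u_i}{p^0_m+v_m}$, and the sums run over regular pairs. Each summand is a function of $(u_i,v_m)$ whose first and second derivatives are bounded by $C$. In particular, for $\theta$ and $\theta'=\theta+(a,b)$ in $\mathcal D$,
\begin{equation}\label{eq:lip}
|g_i(\theta)-g_i(\theta')|\le C(|a_i|+\|b\|_2),\quad|h_m(\theta)-h_m(\theta')|\le C(\|a\|_2+|b_m|).
\end{equation}

\begin{lemma}\label{lem:concave}
Let $\rho$ be a small enough constant. W.h.p., for all $\theta=(u,v)$ and $\theta'=(u+a,v+b)$ in $\mathcal D$,
\begin{equation}\label{eq:row}
\begin{split}
\ip{g_i(u,v)-g_i(u+a,v)}{a_i}&\ge\delta|a_i|^2,\\
\ip{h_m(u,v)-h_m(u,v+b)}{b_m}&\ge\delta|b_m|^2.
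\end{split}
\end{equation}
If \textup{(B)} holds, or if \textup{(I)} holds and $\sum_ia_i(q^0_i)^\top=0$, then also
\begin{equation}\label{eq:global}
\frac1N\sum_i\ip{g_i(\theta)-g_i(\theta')}{a_i}+\frac1M\sum_m\ip{h_m(\theta)-h_m(\theta')}{b_m}\ge\kappa(\|a\|_2^2+\|b\|_2^2).
\end{equation}
\end{lemma}

\begin{proof}
If only $u_i$ moves, in direction $a_i$, the second derivative of $-\ell/M$ is at least $(2\delta-C\rho)|a_i|^2$. This follows from $f''_{im}\le-2$, \eqref{eq:deg} and \eqref{R}. The same holds for $-\ell/N$ if only $v_m$ moves. Integrating gives \eqref{eq:row}.

At a parameter $(q,p)$ given by a point of $\mathcal D$, the second derivative of $-\ell/(NM)$ in direction $(a,b)$ is
\[
\frac1{NM}\sum_{(i,m)\text{ regular}}\Big(-f''_{im}(c_{im})\big(\ip{a_i}{p_m}+\ip{q_i}{b_m}\big)^2-2f'_{im}(c_{im})\ip{a_i}{b_m}\Big).
\]
We have $f'_{im}(c_{im})=\xi_{im}+O(\rho)$. By the operator norm bound in \eqref{eq:noise} and by \eqref{eq:deg}, the display is at least $2\mathcal Q-C(\rho+r)(\|a\|_2^2+\|b\|_2^2)$, where
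\[
\mathcal Q=\frac1{NM}\sum_{i,m}\big(\ip{a_i}{p^0_m}+\ip{q^0_i}{b_m}\big)^2.
\]
Under (I), the mixed terms in $\mathcal Q$ sum to zero, so $\mathcal Q\ge\delta(\|a\|_2^2+\|b\|_2^2)$. Under (B), Remark~\ref{rem:hard} gives $U_i=\{0\}$ for $i\in\bigcup_kI_k$. These individuals alone yield $\mathcal Q\ge\delta\|b\|_2^2$, and \eqref{R} yields $\delta\|a\|_2^2\le2\mathcal Q+2\|b\|_2^2$. In both cases \eqref{eq:global} follows for small $\rho$ by integrating along the segment.
\end{proof}

We now fix $\rho\le\rho_0$ so that Lemmas~\ref{lem:zeros} and~\ref{lem:concave} hold. Let $\check v_m$ maximize $\sum_if_{im}(\ip{q^0_i}{p^0_m+z})$ over $z\in V_m$ with $|z|\le\rho$. Let $\check u_i$ maximize $\sum_mf_{im}(\ip{q^0_i+y}{p^0_m})$ over $y\in U_i$ with $|y|\le\rho$. Note that $\check v_m$ depends only on the data at marker $m$, and $\check u_i$ only on the data of individual $i$.

\begin{lemma}\label{lem:sup}
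The vectors $\check u_i$ and $\check v_m$ have scales $M^{-1/2}$ and $N^{-1/2}$. W.h.p., for all $i$ and $m$, we have $g_i(\check u,0)=0$, $h_m(0,\check v)=0$ and $\check p_m=p^0_m+\check v_m$, and $\check q_i=q^0_i+\check u_i$ if $i$ has no soft zero.
\end{lemma}

\begin{proof}
Comparing $\check v_m$ with $0$ by means of \eqref{eq:quad} and \eqref{R} gives
\begin{equation}\label{eq:vbound}
|\check v_m|\le\delta^{-1}\Big|\mathrm{pr}_{V_m}\frac1N\sum_i\xi_{im}q^0_i\Big|.
\end{equation}
This proves the scale. By \eqref{eq:noise}, w.h.p.\ all $|\check v_m|<\rho$, so $h_m(0,\check v)=0$. With Lemma~\ref{lem:zeros}(ii), the point $p^0+\check v$ then satisfies the first-order conditions for maximizing the strictly concave function $\ell(q^0,\cdot)$ on $([0,1]^K)^M$. So it equals $\check p$. The argument for $\check u_i$ is the same, with Lemma~\ref{lem:zeros}(i).
\end{proof}

\begin{definition}
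A point $\theta=(u,v)\in\mathcal D$ is \emph{$\varepsilon$-stationary} if, for all $i$ and $m$,
\[
u_i\in\Lambda_i,\qquad\ip{g_i(\theta)}{y-u_i}\le\varepsilon|y-u_i|\quad(y\in\Lambda_i),\qquad|h_m(\theta)|\le\varepsilon.
\]
Under (I) we also require $\sum_i(u_i-\check u_i)(q^0_i)^\top=0$.
\end{definition}

\begin{lemma}\label{lem:stable}
W.h.p., if $\hat\theta=(\hat u,\hat v)$ is $0$-stationary and $\theta=(u,v)$ is $\varepsilon$-stationary, then $\|\hat u-u\|_\infty+\|\hat v-v\|_\infty\le C\varepsilon$.
\end{lemma}

\begin{proof}
Put $(a,b)=\hat\theta-\theta$. Stationarity gives
\[
\ip{g_i(\theta)-g_i(\hat\theta)}{a_i}\le\varepsilon|a_i|,\qquad\ip{h_m(\theta)-h_m(\hat\theta)}{b_m}\le\varepsilon|b_m|.
\]
By \eqref{eq:global}, $\|a\|_2+\|b\|_2\le C\varepsilon$. By \eqref{eq:row} and \eqref{eq:lip}, $\delta|a_i|^2\le(\varepsilon+C\|b\|_2)|a_i|$ and $\delta|b_m|^2\le(\varepsilon+C\|a\|_2)|b_m|$.
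\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}\textup{(a)} and \textup{(c)}]
Take any MLE. Under (B), switch its labels as in Lemma~\ref{lem:local}. It then has the property in (c), since otherwise Lemma~\ref{lem:zeros} would give a feasible direction of ascent. So its error lies in $\mathcal D$.

Under (I), take the version from Lemma~\ref{lem:local} with $\rho/2$ in place of $\rho$. Let $Q'$, $\check Q$ and $Q$ be the matrices whose rows are its ancestries, the $\check q_i$ and the $q^0_i$. The matrix $S=(Q^\top\check Q)^{-1}Q^\top Q'$ satisfies $S\one=\one$, and $S=\mathrm{Id}+O(r)$ by \eqref{R} and Lemma~\ref{lem:sup}. The version given by $S$ therefore has its error in $\mathcal D$, and lies in $\Theta$. It satisfies $Q^\top(Q'S^{-1}-\check Q)=0$.

In both cases we have found a version that maximizes $\ell$ on $\Theta$ and whose error $\hat\theta$ lies in $\mathcal D$. Because $\rho<\delta$, small steps from $\hat u_i$ towards any $y\in\Lambda_i$, and from $\hat v_m$ in any direction in $V_m$, stay in $\Theta$. Hence $\hat\theta$ is $0$-stationary. By Lemma~\ref{lem:stable} with $\varepsilon=0$, there is only one such point. It defines the aligned MLE.
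\end{proof}

Part (b) is proved at the end of Section~\ref{sec:soft} and is not used before.

\subsection{Central Limit Results}

The next lemma is the source of the exponent $4$. The bias of a profile score is usually of order $N^{-1}$ per observation. Here that term vanishes.

\begin{lemma}\label{lem:bias}
For every regular pair,
\begin{align*}
\big|\E\big[f'_{im}(\ip{q^0_i}{p^0_m+\check v_m})(p^0_m+\check v_m)\big]\big|&\le CN^{-2},\\
\big|\E\big[f'_{im}(\ip{q^0_i+\check u_i}{p^0_m})(q^0_i+\check u_i)\big]\big|&\le CM^{-2}.
\end{align*}
Moreover, $\E|\check v_m-N^{-1/2}W_m|\le C/N$ and $\E|\check u_i-M^{-1/2}Z_i|\le C/M$ for all $i,m$.
\end{lemma}

\begin{proof}
We treat $\check v=\check v_m$. The proof for $\check u_i$ is obtained by exchanging individuals and markers. All sums run over those $j$ for which $(j,m)$ is regular. Write
\[
c_j=c^0_{jm},\quad\epsilon_j=X_{jm}-2c_j,\quad z_j=\mathrm{pr}_{V_m}q^0_j,\quad J=J_m,\quad\omega(c)=\frac1{c(1-c)},
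\]
so that $f'_{jm}(c)=(X_{jm}-2c)\omega(c)$. Let $T=(T_0,\dots,T_3)$, where
\[
T_k=\frac1N\sum_j\epsilon_j\omega^{(k)}(c_j)z_j^{\otimes(k+1)}.
\]
Then $T$ has scale $N^{-1/2}$, and $|\check v|\le|T|/\delta$ by \eqref{eq:vbound}.

\emph{Expansion.} If $|T|<\delta\rho$, then $\check v$ solves
\[
\frac1N\sum_j\big(\epsilon_j-2\ip{z_j}{\check v}\big)\,\omega\big(c_j+\ip{z_j}{\check v}\big)z_j=0.
\]
Taylor's formula for $\omega$ turns this into
\[
J\check v=T_0+T_1[\check v]+\tfrac12T_2[\check v,\check v]-\Psi_2(\check v)-\Psi_3(\check v)+O(|T|^4),
\]
where $\Psi_k$ is a deterministic homogeneous polynomial of degree $k$ with bounded coefficients. Substituting this equation into itself gives
\begin{equation}\label{eq:exp}
\check v=v^{(1)}+v^{(2)}+v^{(3)}+O(|T|^4),
\end{equation}
where $v^{(k)}$ is a homogeneous polynomial of degree $k$ in $T$ with bounded deterministic coefficients. With $\hat\epsilon_j=\epsilon_j-2\ip{z_j}{v^{(1)}}$, the first two terms are
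\[
v^{(1)}=J^{-1}T_0=N^{-1/2}W_m,\qquad v^{(2)}=J^{-1}\frac1N\sum_j\hat\epsilon_j\,\omega'(c_j)\ip{z_j}{v^{(1)}}z_j.
\]
If $|T|\ge\delta\rho$, then \eqref{eq:exp} holds trivially, as $\check v$ and $T$ are bounded. This proves $\E|\check v-v^{(1)}|\le C/N$.

\emph{Cancellation.} Since $\E\epsilon_j^2=2/\omega(c_j)$, we have $\E[\epsilon_jv^{(1)}]=2J^{-1}z_j/N$ and $\E[v^{(1)}(v^{(1)})^\top]=J^{-1}/N$. Consequently
\begin{equation}\label{eq:orth}
\E[\hat\epsilon_jv^{(1)}]=0\ \text{ for all }j,\qquad\text{and hence}\qquad\E v^{(2)}=0.
\end{equation}
Let $\psi(z)=\omega(c_i+\ip{z_i}z)(p^0_m+z)$. The vector in the lemma is $(\epsilon_i-2\ip{z_i}{\check v})\psi(\check v)$. By \eqref{eq:exp}, it equals
\begin{multline*}
\hat\epsilon_i\psi(0)+\hat\epsilon_iD\psi(0)v^{(1)}-2\ip{z_i}{v^{(2)}}\psi(0)\\
+\epsilon_iP_2(T)+\epsilon_iP_3(T)+\tilde P_3(T)+O(|T|^4),
\end{multline*}
where $P_2,P_3,\tilde P_3$ are homogeneous polynomials of the indicated degrees with bounded deterministic coefficients. The first term is centered, and so are the next two by \eqref{eq:orth}. In the polynomial terms, write each factor of $T$ as a sum over $j$. A product of the $\epsilon_j$ has mean zero unless every index in it is repeated. This leaves one term of size $O(N^{-2})$ for $\epsilon_iP_2$, and $O(N)$ terms of size $O(N^{-3})$ for each of $\epsilon_iP_3$ and $\tilde P_3$. Finally, $\E|T|^4\le CN^{-2}$.
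\end{proof}

The summands of $g_i(0,\check v)-g_i(0,0)$ are independent over $m$ and are $O(|\check v_m|)$, so they have scale $N^{-1/2}$. Put $\gamma_i=\E g_i(0,\check v)$. As $\E g_i(0,0)=0$, we get w.h.p., uniformly in $i$,
\begin{equation}\label{eq:profile}
g_i(0,\check v)=g_i(0,0)+\gamma_i+O\big(\sqrt{L/(NM)}\big),\qquad|\gamma_i|\le CN^{-2}.
\end{equation}

\subsubsection{No Soft Zeros}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Let $\check\theta=(\check u,\check v)$. The summands of $g_i$ have bounded mixed second derivatives, so
\[
g_i(\check\theta)=g_i(\check u,0)+g_i(0,\check v)-g_i(0,0)+O(\|\check u\|_\infty\|\check v\|_\infty).
\]
Apply Lemma~\ref{lem:sup} and \eqref{eq:profile}, and argue symmetrically for $h_m$. This gives, w.h.p.\ and uniformly in $i$ and $m$,
\begin{equation}\label{eq:resid}
g_i(\check\theta)=\gamma_i+O\big(L/\sqrt{NM}\big),\qquad h_m(\check\theta)=O\big(M^{-2}+L/\sqrt{NM}\big).
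\end{equation}
Since $\Lambda_i=U_i$, the point $\check\theta$ is $\varepsilon$-stationary with $\varepsilon$ equal to the right side of \eqref{eq:oracle}. Lemmas~\ref{lem:stable} and~\ref{lem:sup} prove \eqref{eq:oracle}.

Under the growth conditions, that bound is $o(\max(N,M)^{-1/2})$. By Lemma~\ref{lem:bias}, the rescaled errors then equal $(Z_i,W_m)_{i,m}+o_{\mathbb P}(1)$. This vector is a sum of independent centered terms, one for each observation, of size $O(N^{-1/2}+M^{-1/2})$. Its covariance has diagonal blocks $\Gamma_i^{-1}$ and $J_m^{-1}$. All other blocks are $O((NM)^{-1/2})$, because $Z_i$ and $W_m$ share only $X_{im}$. The Lindeberg--Feller theorem completes the proof.
\end{proof}

\subsubsection{Soft Zeros}\label{sec:soft}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
\emph{The fixed point.} Write the last two equations of \eqref{eq:fix} as $\beta=-A\alpha$ and $\mu=-B\beta$. Equip $\prod_iU_i$ and $\prod_mV_m$ with the inner products $\ip a{a'}_\Gamma=N^{-1}\sum_i\ip{\Gamma_ia_i}{a'_i}$ and $\ip b{b'}_J=M^{-1}\sum_m\ip{J_mb_m}{b'_m}$. Then
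\[
\ip{Aa}b_J=\ip a{Bb}_\Gamma=\frac1{NM}\sum_{i,m}w_{im}\ip{a_i}{p^0_m}\ip{q^0_i}{b_m}.
\]
Unadmixed individuals have $a_i=0$ and do not contribute to this sum. They contribute at least $8\delta\|b\|_2^2\ge\kappa\|b\|_J^2$ to $\|b\|_J^2=(NM)^{-1}\sum_{i,m}w_{im}\ip{q^0_i}{b_m}^2$. By the Cauchy--Schwarz inequality, $A$ and $B$ have norm at most $\sqrt{1-\kappa}$.

Each $\Pi_i$ is $1$-Lipschitz in the norm given by $\Gamma_i$. So $\Phi(a)=(\E\,\Pi_i(Z_i+(BAa)_i))_i$ is a contraction with constant $1-\kappa$. It has a unique fixed point $\alpha$, and $\|\alpha\|_\Gamma\le\|\Phi(0)\|_\Gamma/\kappa$. We have $|\Phi(0)_i|\le C$, and $\Phi(0)_i=\E Z_i=0$ if $i$ has no soft zero. Hence $\|\alpha\|_2\le C\sqrt\sigma$. By \eqref{eq:fix}, $\|\beta\|_\infty\le C\|\alpha\|_2$ and $\|\mu\|_\infty\le C\|\beta\|_2$.

\emph{An approximate solution.} Put
\[
u_i=M^{-1/2}\Pi_i(Z_i+\mu_i),\qquad b_m=M^{-1/2}\beta_m,\qquad\theta=(u,\check v+b),
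\]
and $\varepsilon=r\sqrt{L/M}+N^{-2}$. The vector $u_i\in\Lambda_i$ depends only on the data of individual $i$. It has scale $M^{-1/2}$ and mean $M^{-1/2}\alpha_i$. All estimates below hold w.h.p., uniformly in $i$ and $m$. We have $\|u\|_\infty+\|b\|_\infty\le C\sqrt{L/M}$ and $\|\check v\|_\infty\le Cr$, so $\theta\in\mathcal D$.

Let $\eta_{im}=f''_{im}(c^0_{im})+w_{im}$ for regular pairs and $\eta_{im}=0$ otherwise. These variables are bounded and centered. Put $d_{im}=\ip{u_i}{p^0_m}+\ip{q^0_i}{b_m}$. We expand $g_i$ and $h_m$ around $(0,\check v)$ and replace their derivatives by those at $(0,0)$, at a cost of $O(r\sqrt{L/M})$. With \eqref{eq:profile}, $g_i(0,0)=M^{-1/2}\Gamma_iZ_i$ and $h_m(0,\check v)=0$, this gives
\begin{align*}
g_i(\theta)&=M^{-1/2}\Gamma_iZ_i+\mathrm{pr}_{U_i}\frac1M\sum_m\big((\eta_{im}-w_{im})d_{im}p^0_m+\xi_{im}b_m\big)+O(\varepsilon),\\
h_m(\theta)&=\mathrm{pr}_{V_m}\frac1N\sum_i\big((\eta_{im}-w_{im})d_{im}q^0_i+\xi_{im}u_i\big)+O(\varepsilon).
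\end{align*}

In the first line, $b$ is deterministic and $u_i$ can be taken out of the sum. So the terms containing $\eta$ or $\xi$ contribute $O(L/M)$. By \eqref{eq:fix},
\[
g_i(\theta)=\Gamma_i\big(M^{-1/2}(Z_i+\mu_i)-u_i\big)+O(\varepsilon).
\]
Since $\Lambda_i$ is a convex cone, $u_i$ is the projection of $M^{-1/2}(Z_i+\mu_i)$ on it. Hence $\ip{g_i(\theta)}{y-u_i}\le C\varepsilon|y-u_i|$ for all $y\in\Lambda_i$.

In the second line, the summands are independent and have scale $M^{-1/2}$. Their average is therefore within $O(\sqrt{L/(NM)})$ of its mean. Deleting the $m$th term from $Z_i$ changes $u_i$ by $O(1/M)$ and makes it independent of $X_{im}$. So $\E[\xi_{im}u_i]$ and $\E[\eta_{im}u_i]$ are $O(1/M)$. It follows that
\[
h_m(\theta)=-M^{-1/2}J_m\big((A\alpha)_m+\beta_m\big)+O(\varepsilon)=O(\varepsilon).
\]

Thus $\theta$ is $C\varepsilon$-stationary, and Lemmas~\ref{lem:stable} and~\ref{lem:sup} give the stated bound. Under the growth conditions, $\varepsilon=o(\max(N,M)^{-1/2})$. As in the previous proof, $(Z_i,\sqrt N\check v_m)_{i,m}\Rightarrow(\bar Z_i,\bar W_m)_{i,m}$. The projection on $\Lambda_i$ is jointly continuous in the point and in $\Gamma_i$, which yields the limit law.
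\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}\textup{(b)}]
W.h.p., $\|\check u\|_\infty+M^{-1/2}\max_i|Z_i|\le C\sqrt{L/M}$ and $\|\check v\|_\infty\le C\sqrt{L/N}$. Insert this into the bound of Theorem~\ref{th:clt} under (I), and into that of Theorem~\ref{th:soft} under (B).
\end{proof}

\subsubsection{The Two Examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We first compute $\gamma_i$ for an admixed individual. Markers of the first type have $V_m=\{0\}$ and contribute nothing. Fix a marker of the second type and write $p^0_m+\check v_m=(0,\pi)$. Let $x$ and $y$ be its sample allele frequencies in $I_2$ and among the admixed individuals. They are independent binomial proportions from $n=2N/3$ trials, with means $\frac12$ and $\frac14$. Put $s=(y-\pi/2)/(1-\pi/2)$. The average of $f'_{im}(\pi/2)\pi$ over the admixed individuals is $4s$. By symmetry, $\ip{\gamma_i}{e_2-e_1}=2\E s$.

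The variable $s$ is bounded. Outside an event of exponentially small probability, $s$ is near $0$ and $\pi$ solves the likelihood equation, which reads $(x-\pi)/(1-\pi)=-s$. Eliminating $\pi$ gives
\[
\tfrac12s^2+(1-G)s=D,\qquad D=y-\tfrac x2,\quad G=y+\tfrac x2-\tfrac12.
\]
Expanding the root $s=\sqrt{(1-G)^2+2D}-(1-G)$, we find
\begin{align*}
s={}&D+\big(DG-\tfrac12D^2\big)+\big(DG^2-\tfrac32D^2G+\tfrac12D^3\big)\\
&+\big(DG^3-3D^2G^2+\tfrac52D^3G-\tfrac58D^4\big)+O(|D|^5+|G|^5).
\end{align*}
Here $\E D=\E G=0$, $\E D^2=\E G^2=1/(4n)$ and $\E DG=1/(8n)$. Since $x-\frac12$ is symmetric, all third moments equal $\E(y-\frac14)^3$. So the terms of degree at most three have mean zero. Up to $O(n^{-3})$, the fourth moments are those of a Gaussian vector:
\[
\E DG^3=\E D^2G^2=\E D^3G=\frac3{32n^2},\qquad\E D^4=\frac3{16n^2}.
\]
Therefore $\E s=-\frac9{128}n^{-2}+O(n^{-5/2})$, and $|\gamma_i|\ge\kappa N^{-2}$ for large $N$.

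Now let $(a,b)=\hat\theta-\check\theta$. As $\liminf M/N^4>0$, the error terms in \eqref{eq:resid} are $o(N^{-2})$. All $g_i$ and $h_m$ vanish at $\hat\theta$. So \eqref{eq:row} and \eqref{eq:lip} give, w.h.p.,
\[
\|b\|_2\le C\|a\|_2+o(N^{-2}),\qquad\kappa N^{-2}\le|a_i|+\|b\|_2\quad\text{for all admixed }i.
\]
Averaging over these $i$ shows that $\|a\|_2\ge\kappa N^{-2}$, while $\|a\|_\infty\le CN^{-2}$ by \eqref{eq:oracle}. Hence w.h.p.\ at least $\kappa N$ individuals have $|a_i|\ge\kappa N^{-2}$, and they are all admixed. The admixed individuals are exchangeable and the aligned MLE is unique, so the first claim follows. The other two follow from it, because $\sqrt M(\check q_i-q^0_i)$ is tight.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $q^*=(\frac12,\frac12,0)$. An admixed individual has $c^0_{im}=\frac12$ and $w_{im}=8$ at all markers. So $(i,3)$ is a soft zero, $U_i=\mathcal H$, and
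\[
\ip{\Gamma_iy}y=2y_3^2+\tfrac43(y_1-y_2)^2.
\]
Thus $\Pi_i$ replaces $y_3$ by $y_3^+$ and preserves $y_1-y_2$, and $Z_{i3}\Rightarrow\zeta$. Markers of the first two types have $V_m=\{0\}$. For the third type, $V_m=\mathrm{span}(e_1,e_2)$ and $J_m=2(\mathrm{Id}+q^*q^{*\top})$. So $J_mq^*=3q^*$ and $(J_m^{-1})_{11}=5/12$.

By uniqueness, the solution of \eqref{eq:fix} is invariant under permuting the admixed individuals and under exchanging populations $1$ and $2$. Hence $\alpha_i=t(-\frac12,-\frac12,1)$ for all admixed $i$ and some $t$. The last two equations of \eqref{eq:fix} give $\beta_m=tq^*/3$ at markers of the third type and $\mu_{i3}=t/9$. The first equation becomes $t=\E(Z_{i3}+t/9)^+$. Since $\E Z_{i3}^2=\frac12$, uniform integrability gives
\[
|t-t^*|\le\tfrac98\big|\E(Z_{i3}+t^*/9)^+-\E(\zeta+t^*/9)^+\big|\to0.
\]
The claim now follows from Theorem~\ref{th:soft}.
\end{proof}

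\section{Discussion}

We have determined the limit law of the MLE when all ancestries and all allele frequencies are estimated together. Without soft zeros, the supervised Fisher information gives the correct asymptotic covariance of the aligned MLE, even if the number of markers is far larger than $N^2$. Under (B) this involves no alignment other than the labels. If a positive fraction of the individuals have soft zeros, the supervised limits need the correction \eqref{eq:fix}, which can be computed by iterating a contraction.

Theorem~\ref{th:cons}(a) needs no assumptions, but Theorems~\ref{th:unique}--\ref{th:soft} exclude parameters that are close to the boundary without lying on it, such as very rare alleles. Assumption (B) also requires positive fractions of unadmixed individuals and of fixed alleles. We have shown that $M=o(N^4)$ is sharp, and we make no such claim for the upper bounds on $N$. All results concern the global maximizer of the likelihood, which a numerical method need not find.

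Rare alleles, markers with more than two alleles, and linked markers remain to be treated.

\end{document}
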